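# Convergence of SPECS: A Short Proof through Pairwise Comparison of Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

SPECS (Cemri et al., 2025) is a test-time scaling method that builds a response in $H$ blocks, resampling each block from $n$ candidates. Its main guarantee bounds the KL divergence to the optimal KL-regularized policy by $\widetilde{\mathcal O}_n(HC_{\mathtt{block}}^2e^{2\beta R}/n^{3/2})$. The original proof makes the beam width Poisson and estimates a double integral of Laplace transforms. We replace that analysis with one elementary inequality, which bounds how much the total weight can change when one candidate is exchanged for another. The resulting proof is self-contained and fits on a page. It gives the stronger bound $HC_{\mathtt{block}}^2e^{2\beta R}/n^2$ for every $n\ge1$, with no hidden constants or logarithms. A two-point example shows that this order is optimal under our hypotheses.

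## 1. Introduction

A common way to spend test-time compute is to draw several candidates from a language model and keep one at random, favoring those with high scores. This is known as sampling importance resampling (Rubin, 1987) or soft best-of-$n$ (Verdun et al., 2025). SPECS applies it block by block, and may switch from a large target model to a small draft model along the way.

Cemri et al. (2025, Theorem 1) show that the output of SPECS approaches the optimal KL-regularized policy as the beam width grows. Nearly all of their proof concerns a single selection step. They randomize the number of candidates, write a second moment as a double integral, and estimate it separately on two regions. Returning to a fixed beam width then costs a factor of $\sqrt n$. Short arguments are known for soft best-of-$n$, but they give the rate $1/n$ and bound the KL divergence in the opposite direction. This leaves a question:

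<p align="center"><i>Does the full guarantee for SPECS follow from an elementary argument at a fixed beam width?</i></p>

We show that it does. This note makes three contributions.

1. We prove in a few lines that one selection step reproduces every desired probability to within a factor $1+(\kappa-1)/n$, where $\kappa$ bounds the ratio of any two weights (Lemma 1).
2. We deduce the main theorem of Cemri et al., with $1/n^2$ in place of $\widetilde{\mathcal O}(1/n^{3/2})$ (Theorem 1). The Poisson variant of the algorithm is also covered (Corollary 1).
3. We give a matching lower bound (Theorem 2), which is not needed for the proof of the main theorem.

The whole proof of Theorem 1 is in Appendices B.1 and B.2. Appendix A discusses earlier work and identifies the ingredients taken from it.

## 2. Speculative drafting as importance resampling

Resampling is biased because a candidate's own weight appears in the normalizing sum. One could study the bias by estimating how far that random sum is from its mean. Two observations make this unnecessary.

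**Observation 1** (*One candidate has little influence*). If $n$ weights lie in $[m,\kappa m]$, replacing one of them by another value in this interval multiplies their sum by at most $1+(\kappa-1)/n$.

**Observation 2** (*Pairwise comparisons suffice*). A likelihood ratio has mean one. If any two of its values are within a factor $\lambda$ of each other, then every value lies in $[1/\lambda,\lambda]$.

### 2.1 The SPECS algorithm

The algorithm takes a prompt $x$, models $\pi_{\rm target}$ and $\pi_{\rm draft}$, a process reward model (PRM) $r_{\mathtt{PRM}}$, an inverse temperature $\beta>0$, and a threshold $\tau$. It starts from the context $s=x$ with generator $\pi_{\rm gen}=\pi_{\rm target}$, and repeats the following steps $H$ times.

- **Generate.** Draw blocks $Y_1,\dots,Y_n$ independently from $\pi_{\rm gen}(\cdot|s)$.
- **Select.** Choose an index $i$ with probability proportional to $e^{S(Y_i|s)}$, where
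$$
S(a|s)=\log\frac{\pi_{\rm target}(a|s)}{\pi_{\rm gen}(a|s)}+\beta\, r_{\mathtt{PRM}}(a|s).\tag{1}
$$
- **Switch and extend.** If $\max_j r_{\mathtt{PRM}}(Y_j|s)>\tau$, use $\pi_{\rm draft}$ as the generator in all later steps. Append $Y_i$ to $s$.

We write $\pi_{\mathtt{SPECS}}(\cdot|x)$ for the law of the response. The only property of the switching rule that we use is that it fixes the generator for each step before that step's candidates are drawn.

## 3. Convergence guarantees for SPECS

### 3.1 The objective and the process reward

**Notation.** A response is a sequence $y=(y_1,\dots,y_H)$ of blocks from a countable set. Responses that end early are padded with a null block, which both models then emit with probability one. A context is a pair $s=(x,y_{\le t})$, and $(s,a)$ is its extension by the block $a$. We consider only contexts and blocks of positive probability under $\pi_{\rm target}$.

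For an outcome reward $r$, the optimal KL-regularized policy is
$$
\pi^\star_\beta(y|x)=\frac{\pi_{\rm target}(y|x)\,e^{\beta r(x,y)}}{Z(x)},\tag{2}
$$
where $Z(x)<\infty$ is the normalizing constant. The next two definitions are those of Cemri et al.

**Definition 1** (Value function and idealized PRM). Let
$$
V(s)=\frac1\beta\log\mathbb E_{\pi_{\rm target}}\big[e^{\beta r(x,Y)}\,\big|\,s\big],
\qquad
r_{\mathtt{PRM}}(a|s)=V(s,a)-V(s),
$$
where $Y$ is a full response extending $s$.

**Definition 2** (Block-level coverage). Let
$$
C_{\mathtt{block}}=\sup_s\left\|\frac{\pi_{\rm target}(\cdot|s)}{\pi_{\rm draft}(\cdot|s)}\right\|_\infty\left\|\frac{\pi_{\rm draft}(\cdot|s)}{\pi_{\rm target}(\cdot|s)}\right\|_\infty\ \ge 1 .
$$

We may assume $C_{\mathtt{block}}<\infty$, since otherwise there is nothing to prove. The two models then have the same support.

**Assumption 1** (Reward range). For every context $s$ and all blocks $a,b$,
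$$
r_{\mathtt{PRM}}(a|s)-r_{\mathtt{PRM}}(b|s)\le R .
$$

**Remark 1.** Cemri et al. assume that the PRM takes values in $[0,R]$, which implies Assumption 1. Assumption 1 also holds when the outcome reward lies in $[0,R]$, because $V$ then lies in $[0,R]$. The weaker form is useful: the idealized PRM satisfies $\mathbb E_{a\sim\pi_{\rm target}(\cdot|s)}[e^{\beta r_{\mathtt{PRM}}(a|s)}]=1$, so it is nonnegative only if it vanishes.

### 3.2 Main results

Throughout, $\kappa=C_{\mathtt{block}}\,e^{\beta R}$.

**Theorem 1.** *Run SPECS over $H$ blocks with the idealized PRM, any threshold, and any beam width $n\ge1$. Under Assumption 1,*
$$
D_{\rm KL}(\pi_{\mathtt{SPECS}}\,\|\,\pi^\star_\beta)\ \le\ H\log\left(1+\frac{(\kappa-1)^2}{n^2}\right)\ \le\ H\cdot C_{\mathtt{block}}^2\,\frac{e^{2\beta R}}{n^2}.
$$
*The bound holds for each prompt, and hence on average over any prompt distribution.*

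Since $n^{-2}\le n^{-3/2}$, this contains Theorem 1 of Cemri et al. Those authors also consider beam widths drawn from $\mathsf{Poi}(n)|_{>0}$, the Poisson law conditioned to be positive. That version follows from the same proof.

**Corollary 1** (Poisson beam widths). *In the setting of Theorem 1, let step $t$ use $N_t\sim\mathsf{Poi}(n)|_{>0}$ candidates, where $(N_1,\dots,N_H)$ is independent of the prompt and of the algorithm's other randomness. Then*
$$
D_{\rm KL}(\pi_{\mathtt{SPECS}}\,\|\,\pi^\star_\beta)\le \frac{6H(\kappa-1)^2}{n^2}.
$$

For $n\ge\kappa$ and $H\ge2$, the first bound in Theorem 1 is optimal under Assumption 1, up to an absolute constant.

**Theorem 2.** *Let $H\ge2$, $C\ge1$, $R\ge0$, $\beta>0$ and $n\ge Ce^{\beta R}$. There is an instance satisfying Assumption 1 with $C_{\mathtt{block}}=C$, and a threshold $\tau$, for which*
$$
D_{\rm KL}(\pi_{\mathtt{SPECS}}\,\|\,\pi^\star_\beta)\ge\frac{(H-1)(\kappa-1)^2}{72\,n^2}.
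$$

Appendix B proves the upper bounds, and Appendix C proves the lower bound.

## 4. Conclusion

The convergence of SPECS follows from the limited influence of one candidate on a sum of $n$ comparable weights. This gives a relative error of order $\kappa/n$ in every next-block probability, whichever model produced the candidates. Each block then contributes at most the square of this error to the KL divergence.

## Appendix A. Related work

**Soft best-of-$n$.** The formula (4) below for the output law is standard and appears as Lemma 1 of Verdun et al. (2025). They apply Jensen's inequality to it, which bounds the output probabilities from below and gives $D_{\rm KL}(\pi^\star_\beta\|\text{output})=\mathcal O(1/n)$. Huggins and Roy (2015) prove earlier bounds of this form. Geuter et al. (2025) treat a draft model, and Rowan and Khisti (2026) treat several. Theorem 1 requires the other direction of the divergence and a faster rate. Both come from bounding the output probabilities on two sides.

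Verdun et al. also state a lower bound of order $n^{-1/2}$ in total variation (their Theorem 2). By Lemma 1 below, this cannot hold with a positive constant for a fixed finite instance and all large $n$.

**Bias of importance resampling.** A pointwise relative error of order $1/n$ is classical in large-sample analyses; see Skare et al. (2003). Corenflos and Dau (2025, Lemma G.2) control the resampled law uniformly under two-sided bounds on the weights. Kurennoy et al. (2026) find the factor $1/n^2$ in the KL divergence in a regime where the proposal approaches the target. We therefore do not claim the one-step order in $n$ as new. The guarantee for SPECS also needs explicit dependence on $\kappa$ at every finite $n$, which Lemma 1 supplies without an expansion or a moment estimate. Its comparison of two normalizing sums is in the spirit of the privacy proof for the exponential mechanism (McSherry and Talwar, 2007).

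**Other selection rules.** Liu et al. (2026) obtain geometric convergence by changing the selection rule. Their result does not apply to the rule used in SPECS.

**Comparison with Cemri et al. (2025).** Theirs is the only earlier proof of the multi-step guarantee that we know. We keep its outer structure, in which $\pi^\star_\beta$ is factored into blocks and the blockwise second moments are multiplied. These are their Lemmas 2 and 3, and we reprove both in Steps I and III below. Lemma 1 replaces the rest: the Poisson construction, the integral representations, the two integral estimates, and the return to fixed $n$.

## Appendix B. Proofs of the upper bounds

### B.1 Warm-up: a single selection step

**Lemma 1.** *Let $g$ and $\mu$ be strictly positive probability distributions on a countable set. Suppose that $w=\mu/g$ satisfies $w(a)\le\kappa\, w(b)$ for all $a,b$. Draw $Y_1,\dots,Y_n$ independently from $g$, and return $Y_i$ with probability proportional to $w(Y_i)$. With $\delta=(\kappa-1)/n$, the law $\nu$ of the output satisfies*
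$$
\frac1{1+\delta}\le\frac{\nu(a)}{\mu(a)}\le1+\delta\qquad\text{for all }a.\tag{3}
$$

*Proof.* Let $T=w(Y_2)+\dots+w(Y_n)$. By symmetry among the $n$ positions, $\nu(a)=n\,g(a)\,\mathbb E\big[w(a)/(w(a)+T)\big]$. Since $gw=\mu$,
$$
h(a):=\frac{\nu(a)}{\mu(a)}=\mathbb E\left[\frac{n}{w(a)+T}\right].\tag{4}
$$
All weights lie in $[m,\kappa m]$, where $m=\inf w>0$. So for all $a,b$ and every realization of $T$,
$$
\frac{w(b)+T}{w(a)+T}=1+\frac{w(b)-w(a)}{w(a)+T}\le1+\frac{(\kappa-1)m}{nm}=1+\delta .
$$
By (4), it follows that $h(a)\le(1+\delta)h(b)$. Since $\mathbb E_\mu[h]=1$, averaging this inequality over $b\sim\mu$ gives the upper bound in (3). Averaging it over $a\sim\mu$ gives the lower bound. ∎

### B.2 Finite block length: proof of Theorem 1

Fix a prompt $x$, write $\pi=\pi_{\mathtt{SPECS}}$, and let $\delta=(\kappa-1)/n$.

**Step I: the scores give importance weights.** Summing (2) over all completions of a prefix gives
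$$
\pi^\star_\beta(y_{\le t}|x)=\pi_{\rm target}(y_{\le t}|x)\,e^{\beta V(x,y_{\le t})}/Z(x).
$$
Dividing these expressions for consecutive prefixes and using (1),
$$
\pi^\star_\beta(a|s)=\pi_{\rm target}(a|s)\,e^{\beta r_{\mathtt{PRM}}(a|s)}=\pi_{\rm gen}(a|s)\,e^{S(a|s)}.
$$
For either generator, Definition 2 and Assumption 1 give $e^{S(a|s)}/e^{S(b|s)}\le C_{\mathtt{block}}e^{\beta R}=\kappa$.

**Step II: each block is nearly exact.** Condition on the context $s$ and on the generator in use. The next step is then the procedure of Lemma 1, with $g=\pi_{\rm gen}(\cdot|s)$ and $\mu=\pi^\star_\beta(\cdot|s)$. The generator may depend on candidates discarded earlier, but $\mu$ and the bounds (3) are the same for both generators. Averaging over the generator given $s$ therefore yields
$$
\frac1{1+\delta}\le\frac{\pi(a|s)}{\pi^\star_\beta(a|s)}\le1+\delta .\tag{5}
$$

**Step III: combine the blocks.** The ratio in (5) is within $\delta$ of $1$, so
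$$
\sum_a\frac{\pi(a|s)^2}{\pi^\star_\beta(a|s)}=1+\sum_a\pi^\star_\beta(a|s)\left(\frac{\pi(a|s)}{\pi^\star_\beta(a|s)}-1\right)^2\le1+\delta^2 .\tag{6}
$$
Apply Jensen's inequality, and then use (6) to sum out $y_H,y_{H-1},\dots,y_1$ in turn:
$$
D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi^\star_\beta(\cdot|x)\big)
\le\log\sum_y\frac{\pi(y|x)^2}{\pi^\star_\beta(y|x)}
=\log\sum_y\prod_{t=1}^H\frac{\pi(y_t|x,y_{\le t-1})^2}{\pi^\star_\beta(y_t|x,y_{\le t-1})}
\le H\log(1+\delta^2).
$$
Finally, $\log(1+\delta^2)\le\delta^2\le\kappa^2/n^2$. ∎

**Remark 2.** Like the original proof, this one bounds the larger quantity $\log(1+D_{\chi^2}(\pi\|\pi^\star_\beta))$. Since (5) is symmetric in the two policies, the same bound also holds for $D_{\rm KL}(\pi^\star_\beta\|\pi)$.

### B.3 Random beam widths: proof of Corollary 1

Condition on $N_1,\dots,N_H$. The proof above, with $\delta_t=(\kappa-1)/N_t$ at step $t$, bounds the conditional divergence by $(\kappa-1)^2\sum_tN_t^{-2}$. By convexity of the KL divergence, it remains to bound the expectation of this sum. For $k\ge1$ we have $(k+1)(k+2)\le6k^2$, so
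$$
\mathbb E[N_t^{-2}]\le\frac{6}{e^n-1}\sum_{k\ge1}\frac{n^k}{(k+2)!}=\frac{6}{n^2(e^n-1)}\sum_{j\ge3}\frac{n^j}{j!}\le\frac6{n^2}.\qquad∎
$$

## Appendix C. Sharpness: proof of Theorem 2

Let $\kappa=Ce^{\beta R}$, take blocks in $\{0,1\}$, and set $r(x,y)=R\sum_ty_t$. Both models generate independent blocks. The odds of $1$ against $0$ are $e^{-\beta R}$ under the target model and $1/\kappa$ under the draft model.

Then $\pi^\star_\beta$ is uniform on $\{0,1\}^H$ and $C_{\mathtt{block}}=C$. The PRM equals $Ra$ minus a constant, so Assumption 1 holds. Choose $\tau$ below both values of the PRM. The draft model then generates all candidates after the first step, and the output blocks are independent.

In each of these $H-1$ steps, the weights of Lemma 1 are
$$
w_0=\frac{1+\kappa}{2\kappa},\qquad w_1=\frac{1+\kappa}{2}.
$$
They satisfy $w_1-w_0\ge(\kappa-1)/2$ and $w_0+n-1\le n$. Since $n\ge\kappa$, we also have $w_1+n-1\le3n/2$.

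The function $u\mapsto1/((w_0+u)(w_1+u))$ is convex on $[0,\infty)$, and $\mathbb E[T]=n-1$. By (4) and Jensen's inequality,
$$
h(0)-h(1)=\mathbb E\left[\frac{n(w_1-w_0)}{(w_0+T)(w_1+T)}\right]\ge\frac{n(w_1-w_0)}{(w_0+n-1)(w_1+n-1)}\ge\frac{\kappa-1}{3n}.
$$
The total variation distance between the law of the selected block and the uniform law is therefore
$$
D_{\rm TV}=\frac{h(0)-h(1)}4\ge\frac{\kappa-1}{12n}.
$$
By Pinsker's inequality, $D_{\rm KL}\ge2D_{\rm TV}^2$, each of these blocks has KL divergence at least $(\kappa-1)^2/(72n^2)$ from the uniform law. The divergence is additive over independent blocks, and the first block contributes a nonnegative amount. This proves the theorem. ∎
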